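# A Computational Threshold for the Convergence Parameter of Linearized Belief Propagation with Weak Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized Belief Propagation labels the nodes of a pairwise Markov Random Field (MRF) by solving a linear system. It is intended for weak potentials, and its updates converge when a spectral parameter $s$ is below 1. We ask how far this guarantee of convergence can be turned into a guarantee of correct labels, by any efficient method. For general potentials it cannot: finding a label whose true marginal is promised to exceed 0.99 is NP-hard at $s=0$, with uniform priors and arbitrarily weak potentials. For weak doubly stochastic potentials on $k$ classes, and $s$ as defined by Gatterbauer (2017), there is a sharp threshold. It is the positive root of $\varphi ks+k(k-2)s^2/(2\varphi^2)=2$, where $\varphi$ is the golden ratio, so it is about 0.618 for two classes and 0.394 for three. Above it, the same problem is NP-hard, however weak the potentials and priors. Below it, Gibbs sampling estimates all marginals to any fixed additive error in nearly linear time, on every graph and for all priors, provided that the potentials are weaker than a constant independent of the graph. We also find the exact threshold without echo cancellation. For node-local echo cancellation we find it exactly for $k=2$ and within a factor 1.2 for all $k$.

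## 1 Introduction

Maximum Marginal (MM) inference assigns to each node of an MRF its most probable class. Belief Propagation (BP) is the standard heuristic for this task, but it may fail to converge on graphs with cycles. Several papers therefore replace BP by a linear system, first for doubly stochastic potentials (Koutra et al. 2011; Gatterbauer et al. 2015) and then for arbitrary pairwise MRFs (Gatterbauer 2017).

**Convergence and correctness.** The linearization of Gatterbauer (2017) rests on two conditions. Potentials and priors should be close to uniform, and a *convergence parameter* $s$ should be below 1. Agreement with BP is argued in the limit of vanishing potentials. On a fixed graph, this limit also sends $s$ to 0. On large graphs, however, $s$ can stay constant while every single potential is very weak. One would like to improve the method so that it returns the true MM labels whenever both conditions hold, at least at nodes whose label is nearly certain. This paper determines for which values of $s$ that is possible.

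**Spectral conditions for inference.** Most is known for two classes, that is, for Ising models with a coupling matrix $J$. Gibbs sampling mixes rapidly if $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ (Eldan, Koehler, and Zeitouni 2022; Anari et al. 2022). Galanis, Kalavasis, and Kandiros (2024) proved that approximate counting is NP-hard under any larger bound on this width. For weak couplings, Wang (2026) replaced the width by bounds on the norms of $\tanh J$ and of its entrywise square. Guo and Zhang obtained a spectral gap from $\lambda_{\max}(\tanh J)<1$ alone (reported by Wang 2026, Remark 1.4; see Guo, Spielman, and Zhang 2026).

For more classes, general criteria use a matrix of nonnegative influences (Hayes 2006; Leake and Oveis Gharan 2025), or a single potential on graphs of girth at least five (Chen and Liu 2026). They do not cover our setting. The parameter $s$ profits from cancellations between edges, so a nonnegative influence matrix can have unbounded norm while $s$ stays fixed.

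**Contributions.** We prove three results (see Fig. 1).

(*i*) For general potentials, $s$ carries no computational guarantee. Labeling is NP-hard at $s=0$, where the linear updates stop after one step.

(*ii*) For doubly stochastic potentials, labeling is NP-hard above an explicit value of $s$. Our reduction couples ferromagnetic cliques, an idea of Galanis, Kalavasis, and Kandiros in the tradition of Sly (2010). Plain cliques do not reach the threshold for $k\ge3$. We use non-symmetric potentials on a tournament to hide additional coupling from the linearization.

(*iii*) For sufficiently weak doubly stochastic potentials, this construction is optimal in two of the three variants of the update equations, and optimal within a factor 1.2 in the third. A trace inequality bounds how much coupling can be hidden. A new mixing theorem for signed, matrix-valued interactions then gives the algorithm. Its proof follows the two-node strategy of Wang, with a correction that removes the condition on the entrywise square and works for any number of classes.

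For $k=2$, tractability can also be derived from the bound of Guo and Zhang, and the entry 1 in Fig. 1 is essentially known. To our knowledge the other thresholds are new.

| potentials | echo term | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|---|
| general | any | 0 | 0 | 0 | 0 |
| doubly stoch. | square | 0.618 | 0.394 | 0.289 | $1.095/k$ |
| doubly stoch. | none | 1 | 0.528 | 0.366 | $1.236/k$ |
| doubly stoch. | local | 0.618 | [0.383, 0.413] | [0.279, 0.310] | $[1.032, 1.237]/k$ |

Figure 1: The value of $s$ at which labeling with weak potentials becomes NP-hard. The linear updates converge for all $s<1$.

## 2 The linearization for pairwise MRFs

Consider a graph with $n$ nodes and $m$ edges. Node $i$ has $k_i$ classes, where $2\le k_i\le k$, and a prior $p_i$. Each edge carries a positive potential $\psi_{ij}=\psi_{ji}^{\mathsf T}$, scaled to have average entry 1. The MRF is the distribution
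$$\mu(a_1,\dots,a_n)\propto\prod_i p_i(a_i)\prod_{\{i,j\}}\psi_{ij}(a_i,a_j).$$

**Definition 1** (Weak, doubly stochastic). *A potential is "$\epsilon$-weak" if its entries lie in $[1-\epsilon,1+\epsilon]$. A prior is $\epsilon$-weak if the entries of $k_ip_i$ do. A potential is "doubly stochastic" if every row and every column has average 1.*

Let $\Pi_i=I-\frac1{k_i}\mathbf 1\mathbf 1^{\mathsf T}$. Let $T$ be the block matrix with $T_{ij}=\frac1{k_i}\Pi_i\psi_{ij}$ on edges and zero blocks elsewhere. This is the matrix $\hat\psi'^{\mathsf T}$ of Gatterbauer (2017). Write $\hat x$ and $\hat y$ for the stacked deviations of the priors and beliefs from uniform, and $\mathbf k$ for the stacked uniform distributions. The updates are
$$\hat y\leftarrow\hat x+T\mathbf k+\bigl(T-E(T)\bigr)\hat y. \tag{1}$$
The *echo term* $E$ occurs in three variants.

- **Square:** $E(T)=T^2$, as in Theorem 4, Corollary 6 and Definition 7 of Gatterbauer (2017).
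- **Local:** $E(T)$ is the block-diagonal part of $T^2$, as in Eq. (20) of that paper and in Gatterbauer et al. (2015). This differs from the square, which also has blocks between nodes joined by a path of length two.
- **None:** $E(T)=0$, as in Kumar, Langton, and Gatterbauer (2020).

Define symmetric block matrices $C$ and $A$, zero outside the edges, by
$$C_{ij}=\Pi_i\psi_{ij}\Pi_j,\qquad A_{ij}=C_{ij}/\sqrt{k_ik_j}.$$
Both $T$ and $E(T)$ map into the space of vectors whose blocks sum to zero. On this space, scaling block $i$ by $\sqrt{k_i}$ conjugates them to $A$ and $E(A)$. Hence $tT-t^2E(T)$ has spectral radius $\|tA-t^2E(A)\|$.

**Definition 2** (Convergence parameter). *The "convergence boundary" is $t_*=\inf\{t>0:\|tA-t^2E(A)\|\ge1\}$. The "convergence parameter" is $s=1/t_*$, with $s=0$ if $A=0$.*

This is the parameter of Gatterbauer (2017), evaluated at the given potentials. If $s<1$, then Eq. (1) converges.

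## 3 The threshold for labeling

Our lower bounds hold for a very modest task. In *$\delta$-confident labeling*, the input is an MRF with rational parameters and a node $o$. It is promised that some class has marginal at least $1-\delta$ at $o$, and the task is to find that class.

**Theorem 3** (General potentials). *Fix $k\ge2$ and $\epsilon,\delta\in(0,\frac12)$. Then $\delta$-confident labeling is NP-hard for MRFs with $k$ classes per node, uniform priors, $\epsilon$-weak potentials and $A=0$. Such MRFs have $s=0$ in all three variants.*

For doubly stochastic potentials we need some constants. Let $\varphi=(1+\sqrt5)/2$, and let $s_k(\Lambda,\Delta)$ be the positive root of
$$\Lambda ks+\tfrac12\Delta\,k(k-2)s^2=2. \tag{2}$$
Define $s_k^-$ and $s_k^+$ as follows.

| echo term | $s_k^-$ | $s_k^+$ |
|---|---|---|
| square | $s_k(\varphi,\varphi^{-2})$ | $s_k(\varphi,\varphi^{-2})$ |
| none | $s_k(1,1)$ | $s_k(1,1)$ |
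| local | $s_k(\varphi,\varphi^{-1})$ | $s_k(\varphi,0)=(\sqrt5-1)/k$ |

**Theorem 4** (Doubly stochastic potentials). *Fix $k\ge2$, a variant of the echo term, and $s_0>0$.*

*(a) Suppose $s_0>s_k^+$, and fix $\epsilon,\delta\in(0,\frac12)$. Then $\delta$-confident labeling is NP-hard for MRFs with $k$ classes per node, $\epsilon$-weak priors, $\epsilon$-weak doubly stochastic potentials and $s\le s_0$.*

*(b) Suppose $s_0<s_k^-$. There is $\epsilon=\epsilon(k,s_0)>0$ such that the following holds for every MRF with at most $k$ classes per node, arbitrary priors, $\epsilon$-weak doubly stochastic potentials and $s\le s_0$. For every $\delta\in(0,\frac12)$, random-scan Gibbs sampling started from the product of the priors is within total variation distance $\delta$ of $\mu$ after $O_{k,s_0}(n\log(n/\delta))$ steps.*

Appendix B proves the lower bounds, and Appendix C proves part (b).

Equation (2) has a simple reading. The true interaction is $\log\psi=C-\frac12C\odot C+\cdots$, where $\odot$ is the entrywise product, and the linearization sees only $C$. The first term of Eq. (2) is the largest coupling that $C$ can supply at a given $s$. The second is the largest coupling that $C\odot C$ can add. Weakening the potentials does not remove this term, because the degrees may grow. The constant 2 is the critical coupling of a clique whose nodes choose between two classes.

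### Computational complexity

A Gibbs step at node $i$ costs $O(k(1+\deg i))$ arithmetic operations. By Hoeffding's inequality, $O(\delta^{-2}\log n)$ independent runs estimate all marginals within $2\delta$, with probability at least $1-1/n$. Under Theorem 4(b) and for fixed $\delta$, the expected cost is thus $O((n+m)\log^2n)$. Up to logarithmic factors, this is the cost of one iteration of Eq. (1).

### Rescaling general potentials

Every positive potential can be made doubly stochastic by scaling its rows and columns (Sinkhorn 1967). Moving the inverse factors into the priors leaves $\mu$ unchanged. Scaling also preserves the inequalities $\psi(a,b)\psi(a',b')\le\kappa\,\psi(a,b')\psi(a',b)$, which hold for an $\epsilon$-weak potential with $\kappa=(\frac{1+\epsilon}{1-\epsilon})^2$. Averaging them over $a'$ and $b'$, in both directions, shows that the scaled potential has entries in $[1/\kappa,\kappa]$.

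Theorem 4(b) therefore applies to all sufficiently weak potentials if $s$ is computed *after* this scaling. Theorem 3 shows that the additive recentering in $T$ cannot take its place.

## 4 Illustrating examples

Both examples use the Paley tournament. Let $N$ be an odd power of 3, and let $\chi$ be the quadratic character of the field $\mathbb F_N$. There is an arc $i\to j$ if $\chi(i-j)=1$. Every node has equal in- and outdegree.

**Example 5** (An invisible ferromagnet). Let every arc carry
$$\psi=\begin{bmatrix}1&1+2\alpha\\1-2\alpha&1\end{bmatrix}.$$
Then $C=0$, and the contributions of incoming and outgoing arcs to $T\mathbf k$ cancel. So Eq. (1) returns $\hat y=\hat x$, as if the graph had no edges. Yet every cut is crossed equally often in both directions, and a cut with $\ell$ edges has weight $(1-4\alpha^2)^{\ell/2}$. For $\alpha^2=\beta/N$, this is a mean-field ferromagnet at inverse temperature $\beta+o(1)$, where $\beta$ is any constant we like.

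**Example 6** (Three classes). A third class makes this potential doubly stochastic:
$$\psi=\mathbf 1\mathbf 1^{\mathsf T}+2\alpha\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$
If the priors exclude class 3, we recover the same ferromagnet. The linearization now sees eigenvalues of order $\alpha\sqrt N$. However, $C$ vanishes on vectors that are constant across nodes. Ordinary homophily can therefore be added on those vectors at no further spectral cost. Lemma 10 combines the two effects.

## 5 Conclusions

Unless $\mathrm{NP}=\mathrm{RP}$, no efficient refinement of the linearization finds even the nearly certain labels throughout its convergence region. For general weak potentials this already fails at $s=0$. For weak doubly stochastic potentials, the limit is of order $1/k$, and Fig. 1 gives its value.

These are worst-case statements about the true marginals. The hard instances have large degrees and several different potentials, so they do not conflict with good accuracy on planted graphs. The exact threshold for local echo cancellation with $k\ge3$ remains open.

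## A Nomenclature

| symbol | meaning |
|---|---|
| $\lvert v\rvert$ | Euclidean norm of a vector |
| $\lVert M\rVert$, $\lVert M\rVert_F$ | operator and Frobenius norm of a matrix |
| $\lVert Z\rVert_2$ | $(\mathbb E\lvert Z\rvert^2)^{1/2}$ for a random scalar or vector |
| $e_a$ | indicator vector of class $a$ |
| $u$ | $e_1-e_2\in\mathbb R^k$ |
| $\Omega$ | the $N\times N$ matrix $\frac1N\mathbf 1\mathbf 1^{\mathsf T}$ |
| $\theta$ | $\sqrt{1-2/k}$ |

We identify classes 1 and 2 with the spins $+1$ and $-1$. On these classes, $\log\psi(\sigma,\sigma')$ is an affine function of the spins plus $\iota(\psi)\sigma\sigma'$, where
$$\iota(\psi)=\frac14\log\frac{\psi(1,1)\psi(2,2)}{\psi(1,2)\psi(2,1)}.$$
We call $\iota(\psi)$ the *coupling* of $\psi$. For example, $\mathbf 1\mathbf 1^{\mathsf T}+\alpha uu^{\mathsf T}$ has coupling $\alpha+O(\alpha^3)$.

## B Derivation of the lower bounds

### Encoding a hard problem in cliques

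We reduce from the following problem. The input is $H(\tau)=\frac12\tau^{\mathsf T}Q\tau+h^{\mathsf T}\tau$ on $\{\pm1\}^q$, where $Q$ is symmetric with zero diagonal, and $Q$ and $h$ have integer entries given in unary. All maximizers are promised to have the same first coordinate $\tau_1^*$, and the task is to find it.

This problem is NP-hard. To decide whether a graph has an independent set of size $\ell\ge1$, add a node 1 adjacent to all others and maximize
$$(2\ell-1)z_1+2\sum_{v\ne1}z_v-(2\ell+1)\sum_{\text{edges }vw}z_vz_w$$
over binary $z$. Every maximizer is an independent set. All maximizers have $z_1=0$ if the answer is yes, and $z_1=1$ otherwise. Now substitute $z=(1+\tau)/2$, multiply by 4, and drop the constant.

Let $R=q+\sum|Q_{vw}|+\sum|h_v|$. For $\beta>1$, let $z_*$ be the positive solution of $z=\tanh(\beta z)$, and put $H_*(z)=\frac12z^{\mathsf T}Qz+z_*h^{\mathsf T}z$.

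**Lemma 7** (Coupled cliques). *Fix $\beta>1$ and $\delta'>0$. There is an integer $L$ such that the following holds for every sufficiently small constant $c>0$, with $\gamma=c/R^2$. Take $q$ groups of $N$ spins, with group averages $z=(z_1,\dots,z_q)$, and one more spin $\sigma_o$. Give them the log-weight*
$$N\Bigl(\frac\beta2|z|^2+\gamma H_*(z)\Bigr)+L\sigma_oz_1+O(q), \tag{3}$$
*where the last term does not depend on $\sigma_o$. If $N/R^4$ exceeds a large enough constant, then $\sigma_o=\tau_1^*$ with probability at least $1-\delta'$.*

*Proof.* Let $\eta(z)$ be the entropy of a spin with mean $z$, and let $f(z)=\beta z^2/2+\eta(z)$. The global maxima of $f$ on $[-1,1]$ are $\pm z_*$, and they are nondegenerate. Hence $f(z)\le f(z_*)-\kappa(|z|-z_*)^2$ for some $\kappa=\kappa(\beta)>0$. Take $c\le\kappa z_*^2/8$, and put
$$\Phi(z)=\sum_vf(z_v)+\gamma H_*(z),\qquad \Phi_*=qf(z_*)+\gamma z_*^2\max H.$$
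Up to a factor $(N+1)^q$, there are $\exp(N\sum_v\eta(z_v))$ group configurations with averages $z$. After summing out $\sigma_o$, their total weight is thus $\exp(N\Phi(z)+O(q\log N))$.

Let $\tau$ be a sign vector of $z$, and let $d=|z-z_*\tau|$. The function $H_*$ is $R$-Lipschitz on $[-1,1]^q$, and $H_*(z_*\tau)=z_*^2H(\tau)$. Therefore
$$\begin{aligned}\Phi(z)&\le qf(z_*)+\gamma z_*^2H(\tau)+\gamma Rd-\kappa d^2\\&\le qf(z_*)+\gamma z_*^2H(\tau)+\tfrac12\gamma z_*^2-\tfrac12\kappa d^2,\end{aligned}$$
where we used $\gamma Rd\le\gamma^2R^2/(2\kappa)+\kappa d^2/2$.

Call $z$ *bad* if $\tau$ does not maximize $H$ or if $|z_1|<z_*/2$. In the first case $H(\tau)\le\max H-1$. In the second, $\kappa d^2/2\ge\gamma z_*^2$. So every bad $z$ has $\Phi(z)\le\Phi_*-\gamma z_*^2/2$. On the other hand, rounding $z_*\tau$ for a maximizer $\tau$ gives a feasible $z$ with $N\Phi(z)\ge N\Phi_*-O(q)$.

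There are $(N+1)^q$ feasible vectors $z$. The probability of a bad one is thus at most $\exp(O(q\log N)-\gamma z_*^2N/2)$, which is below $\delta'/2$ when $N/R^4$ is large. Given any configuration that is not bad, $\sigma_o\ne\tau_1^*$ has probability at most $e^{-Lz_*}$. Choose $L$ to make this at most $\delta'/2$. ∎

### From gadgets to hardness

**Definition 8** (Gadget). *A "gadget for $(s_0,\epsilon)$" is a family of graphs with rational potentials on $k$ classes, indexed by the odd powers $N$ of 3 and constructible in time polynomial in $N$. For some constants $\beta>1$ and $c_1>0$ and all large $N$, we require that:*

1. *the potentials are $\epsilon$-weak and doubly stochastic;*
2. *there are $N$ "core" nodes, and every two of them have coupling $\beta/N+O(N^{-2})$;*
3. *$\|A\|=O(1)$, and $\|tA-t^2E(A)\|\le1-c_1$ for all $t\in[0,1/s_0]$.*

In our gadgets $\beta$ is algebraic, so $z_*$ can be approximated efficiently. We may also assume that $\epsilon$ and $c$ are rational.

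**Lemma 9** (Reduction). *If such a gadget for $(s_0,\epsilon)$ exists, then the conclusion of Theorem 4(a) holds for $s_0$, $\epsilon$ and every $\delta$.*

*Proof.* Apply Lemma 7 with $\delta'=\delta/11$ and $N=\Theta(R^4)$.

(*i*) *Links.* Take $q$ copies of the gadget and a node $o$. For $v\ne w$, join all core nodes of copy $v$ to all core nodes of copy $w$ by the potential $\mathbf 1\mathbf 1^{\mathsf T}+(\gamma Q_{vw}/N)uu^{\mathsf T}$. Join $o$ to all core nodes of copy 1 by $\mathbf 1\mathbf 1^{\mathsf T}+(L/N)uu^{\mathsf T}$. These links have couplings $\gamma Q_{vw}/N$ and $L/N$, up to $O(N^{-3})$ each. Their errors sum to $O(q^2/N)\le\frac12$.

(*ii*) *Priors.* For the moment, allow arbitrary priors. Restrict $o$ and the core nodes to classes 1 and 2, and fix all other nodes to class 1. The log-weight is now a quadratic polynomial in the spins, and the priors set its linear terms freely. Choose them so that the log-weight is Eq. (3), up to the link errors. Then $o$ differs from $\tau_1^*$ with probability at most $e\delta'$.

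Next replace each zero prior entry by $e^{-M}$. A polynomially large $M$ gives all previously excluded configurations total probability at most $\delta'$. Each log-prior now has range at most some polynomial $M'$, and we can compute it to any inverse-polynomial accuracy.

(*iii*) *Weak priors.* Make all these priors uniform, and simulate them with leaves. Let $d_a=e_a-\frac1k\mathbf 1$, and let $\alpha>0$ be a small rational. A *leaf for class $a$* has prior $(\mathbf 1+\epsilon d_a)/k$ and is attached by the potential $\mathbf 1\mathbf 1^{\mathsf T}+\alpha d_ad_a^{\mathsf T}$. Summing it out multiplies the weight of class $b$ at its neighbor by
$$1+\alpha\epsilon|d_a|^2d_a(b)/k.$$
This raises the log-weight of class $a$, relative to all other classes, by the same amount $\Theta(\alpha)$.

Thus $O(M'/\alpha)$ leaves per node reproduce each log-prior within $O(\alpha)$, up to an additive constant. An inverse-polynomial $\alpha\le\epsilon$ makes the total error at most $\frac12$. The probability that $o$ differs from $\tau_1^*$ is then at most $e(e\delta'+\delta')\le\delta$.

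(*iv*) *Convergence parameter.* All priors and potentials are now $\epsilon$-weak, and all potentials are doubly stochastic. Let $A_0$ be the direct sum of the gadget matrices, padded with zeros. The links between copies add a matrix of norm $O(\gamma\|Q\|)=O(c)$, and the links to $o$ add one of norm $O(L/\sqrt N)$. The leaves form disjoint stars, which add norm $O(\alpha\sqrt{M'/\alpha})=O(\sqrt{M'\alpha})$.

By choosing $c$, then $N$, then $\alpha$, we make $\|A-A_0\|$ smaller than any given constant. Taking the block-diagonal part does not increase the norm, so $\|E(A)-E(A_0)\|\le\|A^2-A_0^2\|$ in all variants. Property 3 then gives $\|tA-t^2E(A)\|<1$ on $[0,1/s_0]$. Hence $s\le s_0$. ∎

### Two gadgets

**Lemma 10** (Tournament gadget). *For the variants "square" and "none", a gadget for $(s_0,\epsilon)$ exists whenever $s_0>s_k^+$ and $\epsilon\in(0,\frac12)$.*

*Proof.* Write $s_k^+=s_k(\Lambda,\Delta)$ as in the table, and pick a rational $s_1\in(s_k^+,s_0)$. Put $\lambda=\Lambda ks_1$ and $b=\sqrt\Delta\,ks_1$.

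Let $S_{ij}=\chi(i-j)/\sqrt N$. Since $N\equiv3\pmod4$, we have $S^{\mathsf T}=-S$. The standard identities for the quadratic character give $S\mathbf 1=0$ and $SS^{\mathsf T}=I-\Omega$.

Let $\bar u$ and $\bar w$ be the unit vectors in the directions $u$ and $w=e_1+e_2-\frac2k\mathbf 1$. They are orthogonal to each other and to $\mathbf 1$, and $\bar w(1)=\bar w(2)=\theta/\sqrt2$. On the complete graph with $N$ nodes, all of them core nodes, let $\psi_{ij}=\mathbf 1\mathbf 1^{\mathsf T}+C_{ij}$ with
$$C=\lambda\bigl(\Omega-\tfrac1NI\bigr)\otimes\bar u\bar u^{\mathsf T}+b\,S\otimes(\bar u\bar w^{\mathsf T}-\bar w\bar u^{\mathsf T}).$$
For $k=2$, omit the second term. The matrix $C$ is symmetric with zero diagonal blocks. The potentials are doubly stochastic and $O(N^{-1/2})$-weak.

On classes 1 and 2,
$$\psi_{ij}(\sigma,\sigma')=1+\frac\lambda{2N}\sigma\sigma'+\frac{b\theta}2S_{ij}(\sigma-\sigma').$$
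So every edge has coupling
$$\frac14\log\frac{(1+\lambda/2N)^2}{(1-\lambda/2N)^2-b^2\theta^2/N}=\frac\beta N+O(N^{-2}),\qquad 2\beta=\lambda+\tfrac12\theta^2b^2.$$
Here $2\beta$ is the left side of Eq. (2) at $s_1$, so $\beta>1$.

Up to a term of norm $\lambda/N$, the two summands of $C$ act on orthogonal subspaces. Hence, for $t\le1/s_0$, the spectrum of $tA=tC/k$ lies within $O(1/N)$ of $\frac{s_1}{s_0}[-\sqrt\Delta,\Lambda]$. Without echo, this is a compact subset of $(-1,1)$. With the square, it is a compact subset of $(-1/\varphi,\varphi)$, which is the set where $|x-x^2|<1$. This proves Property 3.

Finally, round the scalar coefficients of $uu^{\mathsf T}$ and of $\chi(i-j)(uw^{\mathsf T}-wu^{\mathsf T})$ to rationals within $N^{-3}$. This preserves all three properties. ∎

The local echo term is small on a plain clique. The next gadget enlarges it with auxiliary nodes, which the reduction later fixes to class 1.

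**Lemma 11** (Echo gadget). *For the variant "local", a gadget for $(s_0,\epsilon)$ exists whenever $s_0>2/(\varphi k)$ and $\epsilon\in(0,\frac12)$.*

*Proof.* Pick a rational $\beta$ with $1<\beta<\varphi ks_0/2$.

Take a Hadamard matrix of order $\ell$, and keep each column independently with probability $1/(1+\varphi^3)$. Let $P$ be the orthogonal projection onto the span of the kept columns. It is rational, and all its diagonal entries equal the fraction $p$ of kept columns. Its other entries have mean zero. By Hoeffding's inequality, for a large constant $\ell$ we can fix a choice in which these entries are as small as we like and $\varrho=p/(1-p)$ is as close to $\varphi^{-3}$ as we like.

The matrix $B=\beta(P-pI)/(1-p)$ then has zero diagonal, entries of magnitude at most $\epsilon$, and eigenvalues $\beta$ and $-\beta\varrho$. The diagonal entries of $B^2$ equal $\beta^2\varrho$.

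On the nodes $[N]\times[\ell]$, let $W$ be the matrix
$$\beta\,\Omega\otimes e_1e_1^{\mathsf T}+(I-\Omega)\otimes B$$
with its diagonal, of size $O(1/N)$, removed. Use the potentials $\mathbf 1\mathbf 1^{\mathsf T}+W_{ij}uu^{\mathsf T}$ and the core $[N]\times\{1\}$. Since $B_{11}=0$, distinct core nodes have $W_{ij}=\beta/N$. This gives Properties 1 and 2.

Up to $O(1/N)$, the eigenvalues of $W$ are $\beta$, $0$ and $-\beta\varrho$, and all diagonal entries of $W^2$ are $\beta^2\varrho$. We have $A=\frac2kW\otimes\bar u\bar u^{\mathsf T}$. Put $x=2\beta t/k$. Up to $O(1/N)$, the eigenvalues of $tA-t^2E(A)$ are therefore among
$$0,\qquad x-\varrho x^2,\qquad-\varrho x^2,\qquad-\varrho(x+x^2).$$
For $\varrho=\varphi^{-3}$, the absolute values of the last three expressions increase strictly on $[0,\varphi]$. At $x=\varphi$ they equal $1$, $1/\varphi$ and $1$. For $t\le1/s_0$ we have $x\le2\beta/(ks_0)<\varphi$. So Property 3 holds once $\varrho$ is close enough to $\varphi^{-3}$. ∎

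### Theorems 3 and 4(a): The lower bounds

*Proof of Theorem 4(a).* Combine Lemma 9 with Lemma 10 or Lemma 11. ∎

*Proof of Theorem 3.* The potentials $\psi(a,b)=1+\alpha(u(a)\mp u(b))$ satisfy $\Pi\psi\Pi=0$, and their couplings are $\mp\frac14\log(1-4\alpha^2)$. They therefore realize any coupling of size $O(1/N)$, of either sign, within $N^{-3}$ and with a rational $\alpha=O(N^{-1/2})$.

Repeat steps (*i*)–(*iii*) of Lemma 9. In place of the gadgets, use cliques on $N$ nodes with couplings $2/N$, and build both the cliques and the links from these potentials. In step (*iii*), give each leaf a uniform prior and the potential $\psi(b,b')=1+\alpha d_a(b)$, where $b'$ is the class of the leaf. Such a leaf again raises the relative log-weight of class $a$ by $\Theta(\alpha)$, and it also has $\Pi\psi\Pi=0$. The resulting MRF has uniform priors, $\epsilon$-weak potentials and $A=0$. ∎

## C Derivation of the upper bound

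Represent the class of node $i$ by its indicator vector $X_i$, and stack these vectors into $X$. We first study distributions of the form
$$\mu(X)\propto\exp\bigl(\tfrac12X^{\mathsf T}JX\bigr)\prod_ip_i(X_i), \tag{4}$$
where $J$ is symmetric with zero diagonal blocks. Priors may have zero entries, and all functions are taken on the support of $\mu$.

Every random indicator vector has covariance at most $\frac12I$. Indeed, its inner product with a vector $v$ has variance at most $(\max v-\min v)^2/4\le|v|^2/2$.

For a function $f$, let $\mathbb E_i$ denote expectation conditional on all nodes except $i$, and define
$$F_i=f-\mathbb E_if,\qquad U_i=F_i\,(X_i-\mathbb E_iX_i),\qquad V_i=U_i-\mathbb E_iU_i,\qquad G_i=\mathbb E_iU_i+\tfrac13V_i.$$
To first order, $\mathbb E[F_iF_j]$ is $-\mathbb E[(\mathbb E_iU_i)^{\mathsf T}J_{ij}\,\mathbb E_jU_j]$. For two classes, this is the comparison used by Wang (2026). The correction $\frac13V_i$ is chosen so that the second-order terms complete a square.

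### One node and two nodes

**Lemma 12** (One node). $\|\mathbb E_iU_i\|_2^2+\frac16\|V_i\|_2^2\le\frac12\|F_i\|_2^2$.

*Proof.* Condition on the other nodes. Let $p$ be the law of $X_i$, and let $g=\mathbb E_iU_i$. Then $g_a=p_aF_i(a)$ and $\sum_ag_a=0$. The left side is $\frac56|g|^2+\frac16\mathbb E_i|U_i|^2$. Since $|e_a-p|^2\le2(1-p_a)^2$, the right side minus the left side is at least
$$\sum_{a:\,p_a>0}g_a^2\Bigl(\frac1{2p_a}-\frac56-\frac{(1-p_a)^2}{3p_a}\Bigr)=\frac16\sum_{a:\,p_a>0}\frac{g_a^2}{p_a}(1-2p_a)(1+p_a).$$
This is nonnegative if all $p_a\le\frac12$, and it vanishes if $p$ is a point mass.

Otherwise, say $p_1=1-q$ with $0<q<\frac12$. For $a\ne1$ we have $(1-2p_a)(1+p_a)\ge(1-2q)(1+q)$. Cauchy–Schwarz gives $\sum_{a\ne1}g_a^2/p_a\ge g_1^2/q$. The last sum in the display is thus at least
$$(1-2q)g_1^2\Bigl(\frac{1+q}q-\frac{2-q}{1-q}\Bigr)=(1-2q)g_1^2\Bigl(\frac1q-\frac1{1-q}\Bigr)\ge0.\qquad∎$$

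**Lemma 13** (Two nodes). *There are absolute constants $\eta_0,C_0>0$ such that, if $i\ne j$ and $\|J_{ij}\|\le\eta_0$, then*
$$\mathbb E[F_iF_j]+\mathbb E[G_i^{\mathsf T}J_{ij}G_j]+\frac{\|J_{ji}V_i\|_2^2+\|J_{ij}V_j\|_2^2}{72}\ \ge\ -C_0\|J_{ij}\|^3\bigl(\|F_i\|_2^2+\|F_j\|_2^2\bigr).$$

*Proof.* It suffices to prove this conditionally on all other nodes. Within this proof write $x=X_i$, $y=X_j$, $J=J_{ij}$ and $\eta=\|J\|$. Let $\mathbb E_x$ and $\mathbb E_y$ integrate against the marginals of $x$ and $y$, and let $\mathbb E_0=\mathbb E_x\mathbb E_y$. Put
$$\xi=x-\mathbb Ex,\qquad\zeta=y-\mathbb Ey,\qquad K=\xi^{\mathsf T}J\zeta.$$
Then $|\xi|,|\zeta|\le\sqrt2$, $|K|\le2\eta$ and $\mathbb E_xK=\mathbb E_yK=0$. All implied constants below are absolute.

(*i*) *The joint density.* With respect to the product of the marginals, $(x,y)$ has a density of the form $h=v(x)w(y)e^K$, and $\mathbb E_xh=\mathbb E_yh=1$. Normalize $\mathbb E_yw=1$.

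The identities $1/v=\mathbb E_y[we^K]$ and $1/w=\mathbb E_x[ve^K]$ first give $v,w=1+O(\eta)$. Using them again gives $1/v=1+\mathbb E_y[(w-1)K]+O(\eta^2)=1+O(\eta^2)$, and then $w=1+O(\eta^2)$. Hence, uniformly,
$$h=1+K+\tfrac12K^2+(v-1)+(w-1)+O(\eta^3)=1+K+O(\eta^2). \tag{5}$$
In particular, $L^2$ norms under $\mathbb E$ and $\mathbb E_0$ are comparable. Moreover, $\mathbb E[Z\mid y]=\mathbb E_x[Zh]$ for every $Z$. So conditioning a centered function of one variable on the other variable multiplies its norm by $O(\eta)$, and $\mathbb E[\xi\mid y]=O(\eta)$ uniformly. From now on, error terms in random variables are measured in $L^2$.

(*ii*) *Decomposing $f$.* Project $f$ orthogonally, under the joint law, onto the sums of one-variable functions. This gives $f=\mathbb Ef+a(x)+b(y)+c(x,y)$, where $a$ and $b$ are centered and $\mathbb E[c\mid x]=\mathbb E[c\mid y]=0$. Put
$$M=\|a\|_2+\|b\|_2,\qquad\vartheta=\eta M+\|c\|_2,\qquad Q=\mathbb E_0[abK^2].$$
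We write $\simeq$ for equality up to $O(\eta\vartheta^2)$. This absorbs errors of size $O(\eta^3M^2)$ and $O(\eta^2M\vartheta)$.

We have $F_i=a-\mathbb E[a\mid y]+c$ and $F_j=b-\mathbb E[b\mid x]+c$. By the orthogonality of $c$, it follows that $M^2=O(\|F_i\|_2^2+\|F_j\|_2^2)$ and
$$\mathbb E[F_iF_j]=\mathbb Ec^2-\mathbb E[ab]+\mathbb E\bigl[\mathbb E[a\mid y]\,\mathbb E[b\mid x]\bigr].$$
The last term is $O(\eta^3M^2)$, by three uses of the contraction in (*i*). Expand $\mathbb E[ab]$ with Eq. (5). The terms $v-1$ and $w-1$ contribute nothing, because $a$ and $b$ are centered. So
$$\mathbb E[F_iF_j]\simeq\mathbb E_0c^2-\mathbb E_0[abK]-\tfrac12Q. \tag{6}$$

(*iii*) *Expanding $G_i$ and $G_j$.* Put $g=\mathbb E[a\xi]$ and $\alpha=a\xi-g$, and likewise $g'=\mathbb E[b\zeta]$ and $\alpha'=b\zeta-g'$. We have
$$\mathbb E[U_i\mid y]=\mathbb E[a\xi\mid y]+\mathbb E[c\xi\mid y]-\mathbb E[a\mid y]\,\mathbb E[\xi\mid y],$$
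and the last term is $O(\eta^2M)$. Let $Y_i=\mathbb E[U_i\mid y]-\mathbb EU_i$. From Eq. (5) and $\mathbb E[c\xi]=0$ we get
$$\mathbb EU_i=g+O(\eta^2M),\qquad Y_i=\mathbb E_x[(aK+c)\xi]+O(\eta\vartheta),\qquad V_i=\alpha+O(\vartheta).$$
In particular, $Y_i=O(\vartheta)$. The symmetric statements hold for $j$.

Now $G_i=\mathbb EU_i+Y_i+\frac13V_i$, and the last two summands are centered. So $\mathbb E[G_i^{\mathsf T}JG_j]$ consists of five terms. Four follow directly from the estimates above:
$$(\mathbb EU_i)^{\mathsf T}J\,\mathbb EU_j\simeq\mathbb E_0[abK],\qquad\mathbb E[Y_i^{\mathsf T}JY_j]\simeq0,$$
$$\mathbb E[V_i^{\mathsf T}JY_j]\simeq\mathbb E_x[a\,\xi^{\mathsf T}JY_j]\simeq Q+\mathbb E_0[caK],\qquad\mathbb E[Y_i^{\mathsf T}JV_j]\simeq Q+\mathbb E_0[cbK].$$
For the fifth, note that $\mathbb E[V_i\mid y]=0$ and $\mathbb E[V_j\mid x]=0$. Hence $\mathbb E[V_i^{\mathsf T}J\alpha']=\mathbb E[\alpha^{\mathsf T}JV_j]=0$. Expanding $\mathbb E[(V_i-\alpha)^{\mathsf T}J(V_j-\alpha')]\simeq0$ therefore gives
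$$\mathbb E[V_i^{\mathsf T}JV_j]\simeq-\mathbb E[\alpha^{\mathsf T}J\alpha']\simeq-\mathbb E_0[K\,\alpha^{\mathsf T}J\alpha']=-Q.$$
Add these terms, with their weights, to Eq. (6). Since $-\frac12+\frac23-\frac19=\frac1{18}$,
$$\mathbb E[F_iF_j]+\mathbb E[G_i^{\mathsf T}JG_j]\simeq\mathbb E_0c^2+\tfrac13\mathbb E_0[c(a+b)K]+\tfrac1{18}Q. \tag{7}$$

(*iv*) *Completing the square.* Let
$$S=\alpha^{\mathsf T}J\zeta=aK-g^{\mathsf T}J\zeta,\qquad S'=\xi^{\mathsf T}J\alpha'=bK-\xi^{\mathsf T}Jg'.$$
Then $\mathbb E_0[SS']=Q$. Since $\mathbb E_0[c\zeta]=\mathbb E_0[c\zeta(1-h)]=O(\eta\|c\|_2)$, we also have $\mathbb E_0[cS]\simeq\mathbb E_0[caK]$, and likewise $\mathbb E_0[cS']\simeq\mathbb E_0[cbK]$. With $Z=c+(S+S')/6$, the right side of Eq. (7) is thus
$$\simeq\ \mathbb E_0Z^2-\tfrac1{36}\bigl(\mathbb E_0S^2+\mathbb E_0S'^2\bigr).$$
The covariance bound for $y$ gives $\mathbb E_0S^2\le\frac12\|J^{\mathsf T}\alpha\|_2^2\simeq\frac12\|J^{\mathsf T}V_i\|_2^2$, and similarly for $S'$. So the left side of the lemma is at least $\mathbb E_0Z^2-O(\eta\vartheta^2)$.

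Finally, $S,S'=O(\eta M)$, so $\vartheta^2=O(\mathbb E_0Z^2+\eta^2M^2)$. If $\eta_0$ is small, the term $\mathbb E_0Z^2$ absorbs its share of the error. What remains is at least $-O(\eta^3M^2)$. ∎

### Mixing under a signed spectral condition

**Proposition 14** (Mixing). *There is an absolute constant $c_0>0$ with the following property. Let $0\le r<2$, and suppose that for all $i,j$,*
$$-6I\preceq J\preceq rI,\qquad(J^2)_{ii}\preceq4I,\qquad\|J_{ij}\|\le c_0(2-r)/k.$$
*Then, for all priors in Eq. (4) and all $\nu\ll\mu$, one Gibbs step multiplies $\mathrm{KL}(\nu\|\mu)$ by at most $1-e^{-16/(2-r)}/n$.*

*Proof.* Put $\gamma=(2-r)/4$.

(*i*) *Spectral gap.* We use the Bochner method (Boudou et al. 2006). The operator $\mathcal Lf=\sum_iF_i$ is self-adjoint in $L^2(\mu)$, and $\langle f,\mathcal Lf\rangle=\sum_i\|F_i\|_2^2$. Its kernel consists of the constants, because the support of $\mu$ is a product set.

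Sum Lemma 13 over all ordered pairs $i\ne j$. We use three bounds:
$$\sum_{i\ne j}\mathbb E[G_i^{\mathsf T}J_{ij}G_j]\le r\sum_i\|G_i\|_2^2=r\sum_i\bigl(\|\mathbb E_iU_i\|_2^2+\tfrac19\|V_i\|_2^2\bigr),$$
$$\sum_j\|J_{ji}V_i\|_2^2\le4\|V_i\|_2^2,\qquad\sum_j\|J_{ij}\|^3\le\max_j\|J_{ij}\|\cdot\operatorname{tr}(J^2)_{ii}\le4c_0(2-r).$$
They give
$$\|\mathcal Lf\|_2^2\ge\sum_i\Bigl(\bigl(1-8C_0c_0(2-r)\bigr)\|F_i\|_2^2-r\|\mathbb E_iU_i\|_2^2-\frac{r+1}9\|V_i\|_2^2\Bigr).$$
Since $r\le\frac23(r+1)$, Lemma 12 bounds the last two terms together by $\frac{r+1}3\|F_i\|_2^2$. For small $c_0$ we obtain $\|\mathcal Lf\|_2^2\ge\gamma\langle f,\mathcal Lf\rangle$. So all nonzero eigenvalues of $\mathcal L$ are at least $\gamma$, and
$$\operatorname{Var}_\mu f\le\gamma^{-1}\sum_i\|F_i\|_2^2.$$

(*ii*) *Means.* Applied to linear $f$, this gives $\operatorname{Cov}_\mu X\preceq I/(2\gamma)$. The bound holds for all priors, and hence for all exponential tilts of $\mu$. Therefore $\log\mathbb E_\mu e^{v^{\mathsf T}(X-\mathbb E_\mu X)}\le|v|^2/(4\gamma)$ for all $v$. The variational formula for relative entropy now gives
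$$|\mathbb E_\nu X-\mathbb E_\mu X|^2\le\mathrm{KL}(\nu\|\mu)/\gamma. \tag{8}$$
The same holds with $(1-t)J$ in place of $J$, for every $t\in[0,1]$.

(*iii*) *Entropy.* This step is the localization argument of Chen and Eldan (2022). Let $B=J+6I$, so that $0\preceq B\preceq8I$. Observe $Y_t=tB^{1/2}X+W_t$, where $W$ is an independent Brownian motion. Let $\mu_t$ and $\nu_t$ be the posteriors of $X$ at time $t$ under $\mu$ and $\nu$. Since $|X|^2=n$ is constant, $\mu_t$ has the form of Eq. (4) with matrix $(1-t)J$.

Draw $X$ from $\nu$, and put $D(t)=\mathbb E\,\mathrm{KL}(\nu_t\|\mu_t)$. By the chain rule, $D(0)-D(t)$ is the relative entropy between the two laws of the observed path. Under each law, that path is a Brownian motion with a bounded drift, namely $B^{1/2}$ times the posterior mean. Girsanov's theorem thus gives the mismatched estimation identity (Verdú 2010)
$$D(0)-D(t)=\frac12\int_0^t\mathbb E\bigl|B^{1/2}(\mathbb E_{\nu_\tau}X-\mathbb E_{\mu_\tau}X)\bigr|^2\,d\tau.$$
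By Eq. (8), $D'\ge-4D/\gamma$ almost everywhere. Hence $D(1)\ge e^{-4/\gamma}\,\mathrm{KL}(\nu\|\mu)$.

Let $D_i(\nu\|\mu)$ be the $\nu$-average relative entropy between the conditional laws of $X_i$ given all other nodes. The measure $\mu_1$ is a product, so tensorization of entropy gives $\mathrm{KL}(\nu_1\|\mu_1)\le\sum_iD_i(\nu_1\|\mu_1)$. The observation channel is the same under both laws, so the chain rule gives $\mathbb E\,D_i(\nu_1\|\mu_1)\le D_i(\nu\|\mu)$. Together,
$$\sum_iD_i(\nu\|\mu)\ge e^{-4/\gamma}\,\mathrm{KL}(\nu\|\mu).$$
Resampling node $i$ lowers the relative entropy by exactly $D_i(\nu\|\mu)$. The claim follows by averaging over $i$ and using convexity. ∎

### How much coupling can be hidden

**Lemma 15** (Spectral bounds). *Let $(\Lambda,\Delta)$ be the pair that defines $s_k^-$ for the chosen variant. Then $\|C\|\le\Lambda ks$. Moreover, every vector $x$ whose blocks sum to zero satisfies*
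$$-x^{\mathsf T}(C\odot C)\,x\le\Delta\,k(k-2)s^2\,|x|^2.$$

*Proof.* We may assume $A\ne0$. Let $\tilde A=A/s$. By continuity, $\|\tilde A-E(\tilde A)\|\le1$. We first bound the spectrum of $\tilde A$.

- Without echo, it lies in $[-1,1]$.
- With the square, each eigenvalue $\lambda$ satisfies $\lambda-\lambda^2\ge-1$, so it lies in $[-1/\varphi,\varphi]$.
- With the local echo, let $D=E(\tilde A)\succeq0$. The diagonal blocks of $(\tilde A-D)^2$ are $D_{ii}+D_{ii}^2$, and they are at most $I$. Hence $D\preceq I/\varphi$ and $-I\preceq\tilde A\preceq I+D\preceq\varphi I$.

Since $C_{ij}=s\sqrt{k_ik_j}\,\tilde A_{ij}$ and $k_i\le k$, these bounds transfer to $C$ with a factor $ks$. This proves the first claim. It also gives $C\succeq-\sqrt\Delta\,ks\,I$ in the first two variants, and $(C^2)_{ii}\preceq\Delta k^2s^2I$ in the third.

Let $\Xi$ be block-diagonal with blocks $\Pi_i\operatorname{diag}(x_i)\Pi_i$. Since $C_{ij}=\Pi_iC_{ij}\Pi_j$ and $\mathbf 1^{\mathsf T}x_i=0$,
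$$x^{\mathsf T}(C\odot C)\,x=\operatorname{tr}(\Xi C\Xi C),\qquad\operatorname{tr}\Xi^2=\sum_i\Bigl(1-\frac2{k_i}\Bigr)|x_i|^2\le\theta^2|x|^2.$$
It remains to show that $-\operatorname{tr}(\Xi C\Xi C)\le b^2\operatorname{tr}\Xi^2$ for $b=\sqrt\Delta\,ks$.

In the first two variants, $P=C+bI$ is positive semidefinite. Also $\operatorname{tr}(\Xi^2C)=0$, because $C$ has zero diagonal blocks. Therefore
$$0\le\|P^{1/2}\Xi P^{1/2}\|_F^2=\operatorname{tr}(\Xi P\Xi P)=\operatorname{tr}(\Xi C\Xi C)+b^2\operatorname{tr}\Xi^2.$$
In the local variant, Cauchy–Schwarz gives $-\operatorname{tr}(\Xi C\Xi C)\le\operatorname{tr}(\Xi^2C^2)\le b^2\operatorname{tr}\Xi^2$. ∎

### Theorem 4(b): The algorithm

*Proof of Theorem 4(b).* Let $r_0$ be the left side of Eq. (2) at $s_0$, for the pair $(\Lambda,\Delta)$ that defines $s_k^-$. Then $r_0<2$, and Lemma 15 gives $\|C\|\le r_0$. Put $r=(r_0+2)/2$, and assume $\epsilon\le\frac12$.

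On each edge let $J_{ij}=\Pi_i(\log\psi_{ij})\Pi_j$, with the logarithm taken entrywise. The difference between $\log\psi_{ij}$ and $J_{ij}$ is a sum of one-node terms. Hence $\mu$ has the form of Eq. (4), with modified priors. We check the three hypotheses of Proposition 14.

The potentials are doubly stochastic, so $\psi_{ij}=\mathbf 1\mathbf 1^{\mathsf T}+C_{ij}$. Let $\Pi$ be block-diagonal with blocks $\Pi_i$. Taylor expansion gives
$$J=C-\tfrac12\Pi(C\odot C)\Pi+\Pi Z\Pi,$$
where the entries of $Z$ are bounded in magnitude by those of $\epsilon\,C\odot C$. The row sums of $C\odot C$ are the diagonal entries of $C^2$, which are at most 4. So $\|C\odot C\|\le4$ and $\|Z\|\le4\epsilon$. Lemma 15 now gives
$$-6I\preceq J\preceq(r_0+4\epsilon)I.$$

Next, $|\log(1+z)-z|\le\epsilon|z|$ for $|z|\le\epsilon$. So the $i$-th block rows of $J$ and $C$ differ in Frobenius norm by at most $\epsilon\sqrt k\,\|C\|$. It follows that $(J^2)_{ii}\preceq(1+\epsilon\sqrt k)^2r_0^2I$. Finally, $\|J_{ij}\|\le2k\epsilon$. All three hypotheses therefore hold once $\epsilon$ is small in terms of $k$ and $s_0$.

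Let $\nu$ be the product of the original priors. The sum of the log-potentials varies by at most $m\log3$, so $\mathrm{KL}(\nu\|\mu)\le m\log3$. By Proposition 14, the relative entropy falls below $\delta^2$ after $O_{k,s_0}(n\log(n/\delta))$ Gibbs steps. Pinsker's inequality completes the proof. ∎
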